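\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\one}{\mathbf{1}}
\let\eps\epsilon
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\tdeg}{deg_{\pm}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}

\title{Threshold Degree Gives No Superpolynomial Lower Bound\\ for Distribution-Free SQ Learning}
\author{Claude}
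\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a function on $k$ bits with threshold degree $d$. Gollakota, Karmalkar and Klivans \cite{GKK20} proved that distribution-free PAC learning of its pattern matrix class on $n$ bits has correlational statistical query (CSQ) complexity $(n/k)^{\Omega(d)}$, and asked whether such bounds extend to general statistical queries (SQ). Recent algorithms beat bounds of this type by reducing the exponent to a fixed power of $d$.

We show that for general SQ learning no superpolynomial bound in terms of $d$ holds. There are functions of threshold degree $\Omega(k)$ whose pattern classes have polynomial SQ complexity for all $n$ up to $2^{\Omega(k)}$. At threshold degree $\Omega(\sqrt{k}/\log k)$, for $n$ up to $k^{\Omega(\log k)}$, the learner can also be made to run in polynomial time. Finally, there is a class closed under all pattern restrictions that has unbounded threshold degree and a polynomial-time SQ learner.
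\end{abstract}

\section{Introduction}

Many of the best distribution-free learning algorithms for Boolean classes follow one recipe, known as the polynomial method \cite{KS04,HS07}. One shows that every concept is the sign of a real polynomial of degree $d$, and then learns a halfspace over the $n^{O(d)}$ monomials. The least such $d$ is the \emph{threshold degree}. The resulting algorithms can be run in the statistical query (SQ) model of Kearns \cite{Kea98}, so it is natural to ask whether any SQ algorithm can do much better.

Gollakota, Karmalkar and Klivans \cite{GKK20} showed that correlational SQ (CSQ) algorithms cannot. For a function $f$ on $k$ bits, write $\cF_n(f)$ for the class obtained by substituting literals over $n$ variables for the inputs of $f$. They proved that a subclass of $\cF_n(f)$, the pattern matrix class, has CSQ complexity $(n/k)^{\Omega(d)}$, where $d$ is the threshold degree of $f$. So the polynomial method is essentially unbeatable by CSQ algorithms on every class that is closed under pattern restrictions. They left open whether their bounds extend to general SQ algorithms.

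We now know that they do not extend verbatim. Diakonikolas, Kane and Ren \cite{DKR25} agnostically learn conjunctions with SQ complexity $2^{\tilde O(n^{1/3})}$, against a CSQ bound of $2^{\Omega(\sqrt n)}$. From this Patel \cite{Pat26} derives a PAC learner of complexity $2^{\tilde O(n^{2/9})}$ for a class of read-once DNFs with threshold degree $\Omega(n^{1/3})$. These results leave two forms of universality standing. For $n = 2k$, the SQ complexity might always be $2^{d^{\Omega(1)}}$. For juntas, meaning fixed $f$ and $n \to \infty$, it might always be $n^{\Omega(d)}$, or at least have an exponent that grows with $d$.

We refute both. In the statements below, learning is distribution-free PAC learning to error $\eps$, and the degrees of all polynomials are absolute constants.

\begin{theorem}\label{thm:linear}
For every sufficiently large multiple $k$ of $16$, there is a function $f$ on $k$ bits with threshold degree at least $k/400$ such that $\cF_n(f)$ has SQ complexity $\poly(n,1/\eps)$ whenever $k \le n \le 2^{k/24}$. Consequently, some class closed under pattern restrictions has threshold degree $\Omega(n)$ and SQ complexity $n^{O(\log n)}\poly(1/\eps)$.
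\end{theorem}

For $n=2k$ this is a gap between $\poly(n)$ and $2^{\Omega(n)}$, which is the largest possible up to the constants. The theorem bounds queries and tolerance, the resources measured in \cite{GKK20}, but not running time. At a smaller degree we can bound the running time too.

\begin{theorem}\label{thm:time}
There is a constant $c>0$ such that for infinitely many $k$ there is a function $f$ on $k$ bits with threshold degree $\Omega(\sqrt{k}/\log k)$ for which $\cF_n(f)$ is SQ-learnable in time $\poly(n,1/\eps)$ whenever $k \le n \le k^{c\log k}$.
\end{theorem}

Both theorems limit $n$ in terms of $k$. The next has no such limit, and so covers juntas.

\begin{theorem}\label{thm:closed}
There is an explicit class closed under pattern restrictions that has threshold degree $\Omega(\log n/(\log\log n)^2)$ and is SQ-learnable in time $\poly(n,1/\eps)$. Its CSQ complexity at error $\frac13$ is $n^{\Omega(\log n/(\log\log n)^2)}$. Moreover, for every $d$ there is a function $f$ of threshold degree at least $d$, on $k$ bits say, such that $\cF_n(f)$ is SQ-learnable in time $\poly(n,1/\eps)$ for all $n \ge k$.
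\end{theorem}

All three learners work in two stages. The positive examples satisfy a constraint of constant degree. The first stage uses them to find a set $X$ that contains most of their mass and on which the constraint holds at \emph{every} point. This stage needs queries that are not correlational. The second stage learns the target on $X$, with features that may depend on $X$.

Threshold degree does not limit the second stage, because it measures a single concept on the whole cube, whereas the concepts that remain after the first stage all satisfy their constraints on one common set. In Theorem~\ref{thm:linear} this forces them to span a space of dimension $O(n)$, by a determinant argument modulo a large prime. In Theorem~\ref{thm:time} it makes them halfspaces on $X$. In Theorem~\ref{thm:closed} it lets us pass to a subset of $X$ on which the number of relevant literals drops to its square root, and then repeat.

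Our classes are built for the purpose. We do not determine the SQ complexity of DNF formulas, $\mathsf{AC}^0$ or intersections of two halfspaces, and we do not improve the known separation for agnostic learning. What the results show is that a superpolynomial SQ lower bound for PAC learning these classes cannot follow from their threshold degree alone.

\subsection{Related and prior work}

\paragraph{SQ vs CSQ} Feldman \cite{Fel08} separated the two models in the distribution-free setting using halfspaces. Halfspaces have threshold degree one, so that separation is consistent with the polynomial method being optimal. The lower bounds of \cite{GKK20} rest on Sherstov's pattern matrix method \cite{She11} and on work of Malach and Shalev-Shwartz \cite{MS22}.

\paragraph{Algorithms that beat the polynomial method} The closest results to ours are those of \cite{DKR25} and \cite{Pat26} described above. The former gave the first negative answer to the question of \cite{GKK20}; see also \cite{CPS26}. Alman, Patel and Servedio \cite{APS26} learn intersections of two halfspaces from samples in time $2^{\tilde O(\sqrt n)}$, although the class has threshold degree $\Omega(n)$ \cite{She13b}. In each case the new exponent is a fixed power of the degree.

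\paragraph{Dimension complexity} Feldman, Kamath and Srebro \cite{FKS26} asked whether every SQ-learnable class embeds into halfspaces of polynomial dimension. Patel \cite{Pat26} showed that the answer is no, by scaling down his DNF class, and related separations have appeared since, for example \cite{Bar26}. That question allows any embedding, but it also allows any set of concepts. We compare only against polynomials, but we must learn all pattern restrictions of the hard function.

\paragraph{Techniques} Our first stage is a robust version of the closure algorithm \cite{Val84,HSW92}. Its analysis uses a determinant potential like those in outlier removal \cite{BFKV98,DV04}. The encoding of integers in Lemma~\ref{lem:hide} is due to Sherstov \cite{She13b}. The proof of Lemma~\ref{lem:time-degree} follows his idea of extracting a rational approximant from a sign-representation of a conjunction \cite{She13a}. Lemma~\ref{lem:rank} is a folklore determinant argument.

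\section{Preliminaries}

\paragraph{Notation} Inputs and labels are in $\bits$, and logarithms are to base two. A literal is a variable or its negation. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\chi_S(u) = (-1)^{\sum_{i\in S}u_i}$. A polynomial \emph{sign-represents} $f$ if it is positive where $f=1$ and negative where $f=0$. The least degree of such a polynomial is $\tdeg(f)$, and the threshold degree of a class is the maximum over its members.

\subsection{Learning in the statistical query model}

Fix an unknown concept $c$ and an unknown distribution $D$ on $\bits^n$. A statistical query consists of a function $\phi:\bits^n\times\bits\to[-1,1]$ and a tolerance $\tau$. The answer may be any number within $\tau$ of $\ex_{x\sim D}\phi(x,c(x))$. The query is correlational if $\phi(x,y)=(-1)^y g(x)$ for some $g$. A distribution-free learner must output $h$ with $\pr_D[h\ne c]\le\eps$, for every $D$ and every $c$ in the class. It has \emph{complexity} $s$ if it makes at most $s$ queries, each of tolerance at least $1/s$. A bound on running time is understood to bound the complexity as well, along with the time to evaluate the queries and the hypothesis.

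We use two standard results.

\begin{theorem}[\cite{AD98}]\label{thm:boost}
If a class on $n$ bits has a distribution-free SQ learner that runs in time $s\ge n$ and has error at most $\frac12-\frac1s$, then it has one that runs in time $\poly(s,1/\eps)$ and has error at most $\eps$.
\end{theorem}

\begin{theorem}[\cite{BFKV98}]\label{thm:halfspace}
Halfspaces over $\bits^n$ with arbitrary weights have a distribution-free SQ learner that runs in time $\poly(n,1/\eps)$.
\end{theorem}

\subsection{Pattern restrictions}

\begin{definition}
A \emph{substitution} is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of literals over $x_1,\dots,x_n$. For $f:\bits^k\to\bits$, the class $\cF_n(f)$ consists of all functions $f\circ\sigma$. The function $f\circ\sigma$ is a \emph{pattern restriction} of $f$ if $\sigma$ uses distinct variables in increasing order. When $k$ divides $n$, split the variables into $k$ consecutive blocks of equal size. The \emph{$(n,k,f)$-pattern matrix class} consists of the $f\circ\sigma$ in which $\sigma_j$ comes from the $j$th block.
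\end{definition}

The class \emph{generated} by a family of functions is $\cC=\bigcup_n\cC_n$, where $\cC_n$ is the union of the $\cF_n(f)$ over members $f$ with at most $n$ inputs. It is closed under pattern restrictions, since substitutions compose.

\begin{theorem}[\cite{GKK20}, Theorem 4.1]\label{thm:gkk}
Suppose that $f$ has $k$ inputs, $\tdeg(f)=d$, and $n>k$ is a multiple of $k$. Learning the $(n,k,f)$-pattern matrix class to error $\frac13$ with correlational queries of tolerance $\tau<\frac1{10}$ takes $\Omega((n/k)^d\tau^2)$ queries.
\end{theorem}

\subsection{Encoding integers}

The next lemma writes a large integer as a linear form in bits, in such a way that a low-degree polynomial in the bits is no more useful than a polynomial in the integer. It is essentially from \cite{She13b}. We include a proof of the version we need.

\begin{lemma}\label{lem:hide}
Let $m$ be a sufficiently large multiple of $4$, and let $M=2^{m/4}$. There is an affine form $\lambda:\bits^{2m}\to\Z$, with integer coefficients of magnitude at most $M$, that has the following property for every $F:\Z^r\to\bits$. If the function $F(\lambda(z^1),\dots,\lambda(z^r))$ on $2mr$ bits has threshold degree at most $d$, where $d\le m/100$, then some polynomial of degree at most $d$ sign-represents $F$ on $\{0,\dots,M-1\}^r$.
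\end{lemma}

\begin{proof}
Let $d_0=\lfloor m/100\rfloor$, and let $N\le 2^{0.15m}$ be the number of subsets of $[m]$ of size at most $2d_0$. Choose $w_0,\dots,w_m$ independently and uniformly from $\{0,\dots,M-1\}$. For $u\in\bits^m$ and $0\le s<M$, put
\[
w(u)=w_0+\sum_i w_iu_i,\qquad \rho_s(u)=M\cdot\one[w(u)\equiv s \bmod M].
\]
The residues of the $w(u)$ are uniform and pairwise independent. So the Fourier coefficient $\hat\rho_s(S)=2^{-m}\sum_u\rho_s(u)\chi_S(u)$ has mean $\one[S=\emptyset]$ and variance at most $M2^{-m}$. Since $16N^3M^22^{-m}<1$, Chebyshev's inequality and a union bound let us fix the $w_i$ so that
\[
|\hat\rho_s(S)-\one[S=\emptyset]|\le \frac1{4N}\qquad\text{for all } s \text{ and all } |S|\le 2d_0 .
\]

Fix $s$, and consider the matrix $G=[\hat\rho_s(S\triangle S')]$ indexed by sets of size at most $d_0$. Each column of $G-I$ has $\ell_1$ norm at most $\frac14$. Hence $a=G^{-1}e_\emptyset$ satisfies $\norm{a-e_\emptyset}_1\le\frac13$, and $\sum_S a_S\chi_S$ is positive everywhere. The function $\rho_s\sum_S a_S\chi_S$ is therefore nonnegative, and its Fourier coefficients up to degree $d_0$ are given by $Ga=e_\emptyset$. So it is the density of a distribution on $\{u:w(u)\equiv s\}$ whose moments up to degree $d_0$ are those of the uniform distribution.

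For $u,v\in\bits^m$ define $\lambda(u,v)=w(u)-M\sum_jv_j$. Let $\mu_s$ draw $u$ from the distribution above and then draw $v$ uniformly among strings of weight $(w(u)-s)/M$, which is an integer between $0$ and $m$. Then $\lambda=s$ on the support of $\mu_s$. Given $u$, the mean of a monomial $\prod_{i\in S}u_i\prod_{j\in S'}v_j$ is
\[
\prod_{i\in S}u_i\cdot\binom{(w(u)-s)/M}{|S'|}\Big/\binom{m}{|S'|},
\]
a polynomial in $(u,s)$ of degree at most $|S|+|S'|$. If this is at most $d_0$, we may average over $u$ as though it were uniform. So the mean of the monomial under $\mu_s$ is a polynomial in $s$ of degree at most $|S|+|S'|$.

Finally, let $p$ be a multilinear sign-representation of degree at most $d$. Its mean under $\mu_{s_1}\times\dots\times\mu_{s_r}$ is a polynomial in $(s_1,\dots,s_r)$ of degree at most $d$, and has the required sign.
\end{proof}

\section{Main lemma: learning a zero set from the inside}

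Suppose that an unknown linear function of some features vanishes, or nearly vanishes, on the positive examples. The lemma below finds a set that covers most positive examples and on which that function is small at every point, including points of probability zero. The cost depends only logarithmically on the size of the coefficients.

\begin{lemma}\label{lem:inside}
Let $X\subseteq\bits^n$, $\psi:X\to\R^R$, $B\ge1$ and $\eps\in(0,1)$ be known, with $\norm{\psi(x)}\le B$ on $X$. For some $T=O(\frac R\eps\log\frac{2RB}{\eps})$, there is an algorithm that makes at most $TR^2$ queries of tolerance $\eps/(100R^2)$ and outputs a set $X'\subseteq X$ with the following properties.
\begin{enumerate}[(a)]
\item $\pr_D[c(x)=1 \text{ and } x\in X\setminus X']\le\eps$.
\item If $\norm e\le B$ and $|\inn{e,\psi(x)}|\le 1/(2\sqrt T)$ for all $x\in X$ with $c(x)=1$, then $|\inn{e,\psi(x)}|<1$ for all $x\in X'$.
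\end{enumerate}
If $\psi$ and membership in $X$ are computable in time $\poly(n)$, then the algorithm and membership in $X'$ take time $\poly(n,T)$.
\end{lemma}

\begin{proof}
Put $\eta=\eps/(100R)$. We maintain a positive definite matrix $A$, initially $I/(4B^2)$, and the set
\[
X_A=\{x\in X:\psi(x)^\top A^{-1}\psi(x)\le1\}.
\]
Let $E$ be the event that $c(x)=1$ and $x\in X\setminus X_A$, and define
\[
\Delta=\ex\left[\one_E\,\frac{\psi(x)\psi(x)^\top}{\psi(x)^\top A^{-1}\psi(x)}\right],\qquad \Sigma=A^{-1/2}\Delta A^{-1/2}.
\]
Then $\Sigma=\ex[\one_E\,uu^\top]$, where $u$ is the unit vector in the direction of $A^{-1/2}\psi(x)$. So $\tr\Sigma=\pr[E]$, and each entry of $\Sigma$ is a statistical query.

In each round we query these entries with tolerance $\eta/R$. This gives a symmetric $\hat\Sigma$ with $\norm{\hat\Sigma-\Sigma}\le\eta$ and $|\tr\hat\Sigma-\tr\Sigma|\le\eta$. If $\tr\hat\Sigma\le\eps/2$, we output $X_A$, and (a) holds. Otherwise $\tr\Sigma\ge0.49\eps$, and we replace $A$ by $A'=A^{1/2}((1-2\eta)I+\hat\Sigma)A^{1/2}$. This matrix satisfies
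\begin{equation}\label{eq:update}
(1-4\eta)(A+\Delta)\preceq A'\preceq A+\Delta .
\end{equation}

The lower bound in \eqref{eq:update} gives
\[
\frac{\det A'}{\det A}\ge(1-4\eta)^R\det(I+\Sigma)\ge(1-0.04\eps)(1+0.49\eps)\ge1+\frac\eps3 .
\]
The denominator in the definition of $\Delta$ exceeds $1$ on $E$, so $\norm\Delta\le B^2$. By the upper bound in \eqref{eq:update}, $\norm A\le(t+1)B^2$ after $t$ updates. Hence $(1+\eps/3)^t\le(4(t+1)B^4)^R$, and the algorithm stops within $T$ rounds.

For (b), we have $e^\top Ae\le\frac14$ at the start, and each update increases this by at most $e^\top\Delta e\le1/(4T)$. So $e^\top Ae\le\frac12$ at the end. For $x\in X_A$, the Cauchy--Schwarz inequality gives
\[
\inn{e,\psi(x)}^2\le(e^\top Ae)\,(\psi(x)^\top A^{-1}\psi(x))\le\tfrac12 .
\]

As for running time, the analysis uses the update only through \eqref{eq:update}, which holds with slack $\eta A$ on both sides. The eigenvalues of $A$ stay between $2^{-T}/(4B^2)$ and $(T+1)B^2$. So it suffices to compute with $\poly(T)$ bits of precision.
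\end{proof}

\section{Polynomial SQ complexity at linear threshold degree}

Let $k=4m$, take $\lambda$ and $M$ from Lemma~\ref{lem:hide}, and fix a prime $Q$ between $2^{m/5}$ and $2^{m/5+1}$. For $z=(z^1,z^2)\in\bits^k$, write $b=\lambda(z^1)$ and $t=\lambda(z^2)$. Our function is
\[
f(z)=1\quad\Longleftrightarrow\quad b(b-1)=Qt\ \text{ and }\ b\equiv1\pmod Q .
\]

\begin{lemma}\label{lem:linear-degree}
$\tdeg(f)\ge k/400$.
\end{lemma}

\begin{proof}
Let $d=\lfloor m/100\rfloor$ and suppose that $\tdeg(f)\le d$. Lemma~\ref{lem:hide} gives a polynomial $P(b,t)$ of degree at most $d$ that has the correct sign for all integers $0\le b,t<M$. Consider the $2d+2$ values
\[
b=0,\ 1,\ Q,\ Q+1,\ \dots,\ dQ,\ dQ+1 .
\]
For each of them $t=b(b-1)/Q$ is an integer, and $0\le b,t\le d(dQ+1)<M$ for large $m$. So $P(b,b(b-1)/Q)$ alternates in sign along these values. It thus has at least $2d+1$ roots, although it is a nonzero polynomial of degree at most $2d$.
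\end{proof}

Where the quadratic equation holds, $f$ is a linear function modulo $Q$. Linear functions modulo a prime are the standard example of what SQ algorithms cannot learn. The difference here is that $Q$ is large while the values are Boolean.

\begin{lemma}\label{lem:rank}
Let $r\ge1$ and let $Q>2r$ be prime. A $0/1$ matrix of rank at most $r$ modulo $Q$ has real rank less than $2r$.
\end{lemma}

\begin{proof}
Otherwise the matrix has a nonsingular $2r\times2r$ submatrix $H$. Since $H$ has rank at most $r$ modulo $Q$, at least $r$ diagonal entries of its Smith normal form are divisible by $Q$. So $|\det H|\ge Q^r$. But Hadamard's inequality gives $|\det H|\le(2r)^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For a substitution $\sigma$, let $b_\sigma(x)$ and $t_\sigma(x)$ be the values of $b$ and $t$ at $\sigma(x)$. These are integer affine forms in $x$. Hence
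\[
e_\sigma=b_\sigma(b_\sigma-1)-Qt_\sigma
\]
is an integer polynomial of degree at most two, whose coefficient vector has norm $2^{O(k)}$. Let the target be $c=f\circ\sigma^*$.

\emph{First stage.} Apply Lemma~\ref{lem:inside} on the whole cube with accuracy $\eps/2$, taking $\psi$ to list the monomials of degree at most two and $B=2^{O(n)}$. Call the output $X_1$. The polynomial $e_{\sigma^*}$ vanishes on all positive examples, so $|e_{\sigma^*}|<1$ on $X_1$. Since it takes integer values, it vanishes on $X_1$.

\emph{Second stage.} Say that $\sigma$ \emph{survives} if $e_\sigma$ vanishes on $X_1$. The learner can determine the survivors without queries, and $\sigma^*$ is one of them. Form the matrix $[f(\sigma(x))]$, with rows indexed by $x\in X_1$ and columns by survivors $\sigma$. At each entry $Q$ divides $b_\sigma(x)(b_\sigma(x)-1)$, so $b_\sigma(x)$ is $0$ or $1$ modulo $Q$, and
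\[
f(\sigma(x))\equiv b_\sigma(x)\pmod Q .
\]
The matrix therefore has rank at most $n+1$ modulo $Q$. As $n\le2^{m/6}$, we have $Q>2(n+1)$. By Lemma~\ref{lem:rank}, the real rank $s$ of the matrix is less than $2(n+1)$.

Choose $s$ columns $h_1,\dots,h_s$ that span a parallelepiped of maximum volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. So on $X_1$ we have $1-c=\inn{e,\psi}$, where $\psi=(1,h_1,\dots,h_s)$ and both $e$ and $\psi(x)$ have norm at most $\sqrt{s+1}$. Apply Lemma~\ref{lem:inside} on $X_1$ with these features and accuracy $\eps/2$. The output $X_2$ satisfies $|1-c|<1$ at every point, so it contains only positive examples.

The hypothesis $\one_{X_2}$ thus has no false positives, and its false negatives have mass at most $\eps$. Both stages have complexity $\poly(n,1/\eps)$. With Lemma~\ref{lem:linear-degree}, this proves the first assertion.

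For the second, take the class generated by these functions over all admissible $k$. Its threshold degree on $n$ bits is $\Omega(n)$. For each $k$ with $24\log n\le k\le n$, run the learner above; its complexity bound holds whatever the target is. For each $k<24\log n$, list all $(2n)^k$ concepts. Estimate the errors of these $n^{O(\log n)}$ hypotheses to within $\eps$ and return the best. Its error is at most $3\eps$, and rescaling $\eps$ finishes the proof.
\end{proof}

By Theorem~\ref{thm:gkk}, the $(2k,k,f)$-pattern matrix class has CSQ complexity $2^{\Omega(k)}$. It has at most $4^k$ members, so correlational queries are only polynomially better than exhaustive search on it.

\section{Polynomial time at polynomial threshold degree}

The learner of the previous section has to enumerate the survivors. To avoid this, we use a constraint that holds only approximately on the positive examples, and arrange for the target to be a halfspace wherever it holds.

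Let $d$ be a large integer. Let $\Pi$ be the product of the first $\lceil\log(2d+1)\rceil$ primes. Then $\Pi$ has at least $2d+1$ positive divisors, and $\log\Pi=O(\log d\log\log d)$. Fix a prime $Q$ between $d^{\log d}$ and $2d^{\log d}$, so that $\Pi^2\le Q$. Put
\[
L=Q^{11d},\qquad m=4\lceil(6d+3)\log L\rceil,\qquad k=6m=\Theta(d^2\log^2d),
\]
and take $\lambda$ and $M\ge L^{6d+3}$ from Lemma~\ref{lem:hide}. For $z=(z^1,z^2,z^3)\in\bits^k$, write $b=\lambda(z^1)$, $t=\lambda(z^2)$ and $q=\lambda(z^3)-M/2$. Our function is
\[
f(z)=1\quad\Longleftrightarrow\quad bt=Q\Pi,\quad |b|\le\Pi\quad\text{and}\quad q>0 .
\]
The equation creates a gap, since it forces either $|b|\le\Pi$ or $|b|\ge Q$.

\begin{lemma}\label{lem:time-degree}
$\tdeg(f)>d$.
\end{lemma}

\begin{proof}
Suppose not. Lemma~\ref{lem:hide} gives a polynomial $P(b,t,q)$ of degree at most $d$ that has the correct sign for all integers $0\le b,t<M$ and $|q|<M/2$. The polynomial $\tilde P(b,q)=b^dP(b,Q\Pi/b,q)$ has degree at most $2d$ in $b$ and at most $d$ in $q$. Let $S$ be a set of $2d+1$ positive divisors of $\Pi$, and define
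\[
U(q)=\sum_{b\in S}\tilde P(b,q),\qquad W(q)=-\sum_{b\in S}\tilde P(Qb,q).
\]

Let $q$ be a nonzero integer with $|q|<M/2$. Every $\tilde P(b,q)$ in the first sum has the sign of $q$, and every $\tilde P(Qb,q)$ in the second is negative. So neither sum has any cancellation, $U(q)$ has the sign of $q$, and $W(q)>0$. The sets $S$ and $QS$ each consist of $2d+1$ integers in $[1,Q^2]$. Lagrange interpolation expresses each value of $\tilde P(\cdot,q)$ on one set in terms of its values on the other, with coefficients of magnitude at most $Q^{4d}$. Therefore
\begin{equation}\label{eq:ratio}
Q^{-5d}\le|U(q)|/W(q)\le Q^{5d}.
\end{equation}

The polynomials $U$ and $W$ have at most $2d$ complex roots in total. So for some $j\in\{0,\dots,2d\}$, no root has modulus in $[L^{3j},L^{3j+3})$. Put $r=L^{3j+1}$, and note that $rL<M/2$. Every root is either \emph{small}, of modulus less than $r/L$, or \emph{large}, of modulus at least $rL^2$. Let $\alpha$ and $\beta$ count the small roots of $U$ and $W$ with multiplicity. Nonreal roots come in conjugate pairs, and $U$ changes sign between $-r$ and $r$ while $W$ does not. So $\alpha$ is odd and $\beta$ is even.

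For a root $\zeta$, the ratio $|rL-\zeta|/|r-\zeta|$ lies in $[L/2,2L]$ if $\zeta$ is small and in $[1/2,2]$ if $\zeta$ is large. So as $q$ moves from $r$ to $rL$, the quantity $|U|/W$ is multiplied by $L^{\alpha-\beta}$, up to a factor of $4^d$. Since $\alpha\ne\beta$, \eqref{eq:ratio} gives $L\le4^dQ^{10d}$. This contradicts the choice of $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Lemma~\ref{lem:time-degree} gives the degree bound, as $d=\Theta(\sqrt k/\log k)$. Fix a target in $\cF_n(f)$, and regard $b,t,q$ as affine forms in $x$. Let $Z$ be the set of $x$ with $bt=Q\Pi$ and $|b|\le\Pi$, and put
\[
e=(bt-Q\Pi)^2+(b/Q)^2 .
\]
On $Z$, which contains all positive examples, we have $0\le e\le1/Q$. Outside $Z$, either $bt\ne Q\Pi$ or $|b|\ge Q$, and so $e\ge1$.

Apply Lemma~\ref{lem:inside} on the whole cube with accuracy $\frac1{20}$, taking $\psi$ to list the monomials of degree at most four and $B=2^{O(n)}$. Here $T=n^{O(1)}$, while $Q=k^{\Omega(\log k)}$. So $1/Q\le1/(2\sqrt T)$ throughout the stated range of $n$, provided that the constant in the theorem is small enough. The output $X'$ therefore lies inside $Z$, and on it the target is the halfspace $\one[q>0]$.

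Estimate $D(X')$ to within $\frac1{100}$. If the estimate is at most $\frac1{10}$, output the constant $0$. Otherwise we can simulate queries to $D$ conditioned on $X'$, losing only a constant factor in tolerance. Use Theorem~\ref{thm:halfspace} to find $h$ with conditional error at most $\frac1{10}$, and output $h\cdot\one_{X'}$. In both cases the error is at most $\frac15$ and the running time is $\poly(n)$. Theorem~\ref{thm:boost} reduces the error to $\eps$.
\end{proof}

\section{Polynomial time for a class closed under pattern restrictions}

Both constructions so far need their prime to be large compared to $n$, so neither works for fixed $f$ as $n\to\infty$. This section uses a counting argument that works for every $n$.

Let $m=2^\ell$ with $\ell\ge1$, and let $\cT_j$ be the set of functions on $\bits^m$ computed by decision trees of depth at most $j$. For $g_0,g_1\in\cT_j$ and $i\in[m]$, write $[i;g_0,g_1]$ for the function $\omega\mapsto g_{\omega_i}(\omega)$. These are exactly the members of $\cT_{j+1}$. So $|\cT_{j+1}|\le m|\cT_j|^2$, and $|\cT_0|=2$. Also, $\cT_{\ell+1}$ contains every function of the first $\ell+1$ variables. Hence $k=|\cT_{\ell+1}|$ satisfies
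\[
4^m\le k\le(2m)^{2m}.
\]
The \emph{table} of $\omega\in\bits^m$ is the string $(g(\omega))_{g\in\cT_{\ell+1}}\in\bits^k$. Our function is
\[
f_m(z)=1\quad\Longleftrightarrow\quad z\text{ is the table of some }\omega\text{ of odd parity}.
\]

\begin{lemma}\label{lem:table}
We have $\tdeg(f_m)\ge m/(\ell+1)$. The set of tables is defined by a CNF with at most four literals per clause.
\end{lemma}

\begin{proof}
Each entry of the table is a polynomial in $\omega$ of degree at most $\ell+1$. Substituting these into a sign-representation of $f_m$ gives one of parity, which has threshold degree $m$ \cite{MP69}.

By induction on depth, a string is a table exactly when its entries for the two constant functions are correct and, for each $[i;g_0,g_1]$, its entry for that function is the one dictated by its entries for $\omega_i$, $g_0$ and $g_1$. Each of these conditions involves at most four entries.
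\end{proof}

Fix a target $c=f_m\circ\sigma$, and let $X$ be a set on which $\sigma(x)$ is always a table, say that of $\omega(x)$. For $Y\subseteq X$ and a set $\Lambda$ of literals, call the pair $(Y,\Lambda)$ \emph{$j$-good} if for every $g\in\cT_j$ the function $g(\omega(x))$ agrees on $Y$ with some literal in $\Lambda$. In particular, $X$ together with all $2n$ literals is $(\ell+1)$-good. The next lemma gives up one level of depth and takes the square root of the number of literals.

\begin{lemma}\label{lem:halve}
Let $(Y,\Lambda)$ be $(j+1)$-good, fix $i\in[m]$, and put $Y_a=\{x\in Y:\omega_i(x)=a\}$. Let $Y_0'\subseteq Y_0$. Suppose that $\Lambda$ is partitioned into blocks so that literals that agree on $Y_0$ lie in the same block, and literals in the same block agree on $Y_0'$. Call a block \emph{large} if it has more than $\sqrt{|\Lambda|}$ members and \emph{small} otherwise. Let $\Lambda_0$ contain one literal from each large block. Then either $(Y_0',\Lambda_0)$ is $j$-good, or $(Y_1,K)$ is $j$-good for some small block $K$. In both cases the new set of literals has size at most $\sqrt{|\Lambda|}$.
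\end{lemma}

\begin{proof}
For each $g_0\in\cT_j$, some literal of $\Lambda$ agrees with $g_0(\omega(x))$ on $Y_0$, and all such literals lie in one block $K(g_0)$. If every $K(g_0)$ is large, then $(Y_0',\Lambda_0)$ is $j$-good.

Otherwise fix $g_0$ with $K(g_0)$ small, and take any $g_1\in\cT_j$. Some literal of $\Lambda$ agrees on $Y$ with $[i;g_0,g_1](\omega(x))$. This literal agrees with $g_0(\omega(x))$ on $Y_0$, so it lies in $K(g_0)$. It also agrees with $g_1(\omega(x))$ on $Y_1$. Hence $(Y_1,K(g_0))$ is $j$-good.

The size bound holds because there are at most $\sqrt{|\Lambda|}$ large blocks.
\end{proof}

The learner does not know which literal is $\omega_i$, or which case of the lemma applies, so it tries every possibility. This is affordable because the logarithms of the sizes of the sets $\Lambda$ decrease geometrically.

\begin{lemma}\label{lem:weak}
There is an SQ algorithm that, given $m=2^\ell$ and $n\ge4^m$, runs in time $\poly(n)$ and outputs a list of hypotheses. If the target lies in $\cF_n(f_m)$, one of them has error at most $\frac12-\frac1{16n^2}$.
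\end{lemma}

\begin{proof}
All queries have tolerance $\tau=10^{-4}n^{-4}$. Call an event \emph{negligible} if its estimated probability is at most $\tau$. Every event of probability zero is negligible, and every negligible event has probability at most $2\tau$.

\emph{First stage.} For each of the at most $(2n)^4$ clauses with at most four literals, keep the clause if it is negligible that $c(x)=1$ and $x$ violates it. Let $X$ be the set of points that satisfy all kept clauses. By Lemma~\ref{lem:table}, $\sigma(x)$ is a table for every $x\in X$, so on $X$ the target is the parity of $\omega(x)$. The positive examples outside $X$ have mass at most $32n^4\tau<0.01$.

\emph{Second stage.} Build a tree of depth $\ell$ whose nodes are pairs $(Y,\Lambda)$. The root is $X$ with all $2n$ literals. To form the children of $(Y,\Lambda)$, do the following for each literal $s\in\Lambda$.
\begin{enumerate}[(i)]
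\item Let $Y_a=\{x\in Y:s(x)=a\}$.
\item Link two literals of $\Lambda$ if it is negligible that $x\in Y_0$ and they differ at $x$. The blocks are the connected components.
\item Let $Y_0'$ be the set of points of $Y_0$ at which all linked pairs agree.
\item Add the child $(Y_0',\Lambda_0)$, and the child $(Y_1,K)$ for each small block $K$, in the notation of Lemma~\ref{lem:halve}.
\end{enumerate}
The blocks satisfy the hypothesis of Lemma~\ref{lem:halve}, and $D(Y_0\setminus Y_0')\le4n^2\tau$.

A node at depth $i$ has $|\Lambda|\le(2n)^{2^{-i}}$ and at most $2|\Lambda|^2$ children. So there are at most $2^i(2n)^4$ nodes at depth $i$, and at most $2m(2n)^4$ in all.

For each node $(Y,\Lambda)$, list the four hypotheses that are constant on $Y$ and constant outside $Y$. For each node at depth $\ell$, also list every hypothesis that is constant outside $Y$ and equals on $Y$ the XOR of some $m$-tuple of literals from $\Lambda$. There are only $|\Lambda|^m\le2n$ such tuples. The whole procedure runs in time $\poly(n)$.

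\emph{Analysis.} If $D(X)<\frac14$, the constant $0$ has error at most $0.26$. Otherwise we walk down the tree, maintaining that the node at depth $i$ is $(\ell+1-i)$-good and satisfies $D(Y)\ge\frac14(8m)^{-i}$. This holds at the root. Since $(8m)^\ell=2^{\ell(\ell+3)}\le2^{4m}\le n^2$, every such node has $D(Y)\ge1/(4n^2)$.

Consider the current node at a depth $i<\ell$. Suppose first that each coordinate of $\omega(x)$ takes one of its values with probability at least $1-\frac1{4m}$ given $x\in Y$. Then $\omega(x)$, and hence $c(x)$, is constant on at least three quarters of the mass of $Y$, and we stop.

Otherwise some coordinate of $\omega(x)$ takes both values with conditional probability more than $\frac1{4m}$. Since the node is good, this coordinate agrees on $Y$ with some $s\in\Lambda$. By Lemma~\ref{lem:halve}, one of the children formed from $s$ is $(\ell-i)$-good. Its mass is at least
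\[
\frac{D(Y)}{4m}-4n^2\tau\ge\frac{D(Y)}{8m},
\]
because $D(Y)/(8m)\ge1/(4n^2)\ge4n^2\tau$. We move to that child.

If we reach depth $\ell$, the node is $1$-good. Each coordinate of $\omega(x)$ then agrees on $Y$ with a literal in $\Lambda$, so one of the listed XORs equals $c$ on $Y$.

In either case some listed hypothesis errs on at most a quarter of the mass of $Y$ and, with the better choice of constant, on at most half of the mass outside $Y$. Its error is at most $\frac12-\frac14D(Y)\le\frac12-\frac1{16n^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Let $\cC$ be the class generated by the functions $f_m$. To learn $\cC_n$, run Lemma~\ref{lem:weak} for every $m=2^\ell$ with $4^m\le n$, estimate the error of each listed hypothesis to within $10^{-4}n^{-4}$, and return the best. This takes time $\poly(n)$ and gives error at most $\frac12-\frac1{20n^2}$ under every distribution. Theorem~\ref{thm:boost} turns it into a learner with running time $\poly(n,1/\eps)$.

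For the lower bounds, let $m$ be the largest power of two with $(2m)^{2m}\le\sqrt n$. Then $m=\Theta(\log n/\log\log n)$ and $k\le\sqrt n$. By Lemma~\ref{lem:table}, $\tdeg(f_m)=\Omega(\log n/(\log\log n)^2)$. Applying Theorem~\ref{thm:gkk} on the first $k\lfloor n/k\rfloor$ variables gives the CSQ bound. The last assertion follows by taking $f=f_m$ with $m/(\ell+1)\ge d$.
\end{proof}

The algorithm makes no use of the linearity of parity. It works unchanged if parity is replaced by any known function of $\omega$, applied to the $m$-tuples at depth $\ell$.

\end{document}
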